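# Beating tomography for the entanglement spectrum: adaptivity is necessary and sufficient

Claude

*Autonomous unpublished manuscript*

**Abstract.** Can the entanglement spectrum of a pure state in $\mathbb C^d\otimes\mathbb C^d$ be learned from fewer copies than the state itself, when the copies are measured one at a time? Tomography costs $\Theta(d^2)$ copies here, far fewer than the known unentangled spectrum estimators, which look at only one half of the state. We show that the answer depends on adaptivity. An adaptive algorithm learns the spectrum to constant error from $d^2e^{-\Omega(\sqrt{\log\log d})}$ copies. Every nonadaptive algorithm needs $\Omega(d^2)$ copies, even to estimate the Rényi entanglement entropy of order 3.

Behind this separation is a fact about pure states in any dimension $D$. For every constant $\tau>0$, adaptive measurements of $\tau D$ copies can find a vector having constant fidelity with the state. For small $\tau$, nonadaptive measurements achieve fidelity only $O(D^{-1/2})$.

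## 1 Introduction

The *entanglement spectrum* of a unit vector $\psi\in\mathbb C^d\otimes\mathbb C^d$ is the list $\alpha_1\ge\dots\ge\alpha_d$ of eigenvalues of its reduced state $\rho$. We study how many copies of $\psi$ are needed to estimate $\alpha$ to error $\epsilon$ in total variation distance. Our measurements are *unentangled*: each is an arbitrary POVM on one whole copy of $\psi$. An algorithm is *nonadaptive* if it chooses all its POVMs, possibly at random, before it sees any outcome.

Much is known when the input consists of copies of $\rho$ and $\epsilon$ is a small constant. Pelecanos, Tan, Tang, and Wright [PTTW25] gave an unentangled algorithm using $o(d^3)$ copies, whereas unentangled tomography needs $\Omega(d^3)$ [CHL+23]. Their bound has since been improved to $O(d^3/\log^4d)$ [BST26]. With entangled measurements, following [PSTW26, FOW26], the complexity is known to be $\Theta(d^2/\log^4d)$ [BST26, Wan26]. In both models the spectrum is cheaper than the state.

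The motivating example in [PTTW25] is the entanglement spectrum, and in that example the other half of $\psi$ may also be available. It is useless to an entangled algorithm [CWZ24, TWZ25], so the $\Omega(d^2/\log^4d)$ lower bound persists. For an unentangled algorithm it matters a great deal. Nonadaptive tomography of $\psi$ takes only $O(d^2)$ copies [GKKT20], which is optimal for tomography [BM99] and beats all the unentangled spectrum estimators above. So tomography is once again the best known method, and we ask whether it can be beaten a second time.

**Theorem 1.1 (Main result).** For $\epsilon\ge(\log d)^{-1/5}$, an adaptive unentangled algorithm estimates the entanglement spectrum to error $\epsilon$, with probability $0.9$, from
$$n=d^2\cdot e^{-\Omega(\sqrt{\log\log d})}$$
copies of $\psi$.

**Lower bounds.** Without adaptivity, no unbounded factor can be saved.

**Theorem 1.2 (Nonadaptive lower bound).** There is a constant $\epsilon_0>0$ such that every nonadaptive unentangled algorithm which estimates the entanglement spectrum to error $\epsilon_0$, with probability $2/3$, uses $\Omega(d^2)$ copies of $\psi$.

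The POVMs here may differ from copy to copy and may act jointly on the two halves.

**Rényi entanglement entropies.** Let $S_k=\frac1{1-k}\log\operatorname{tr}(\rho^k)$. At constant accuracy, $S_2$ can be estimated nonadaptively from $O(d^{3/2})$ copies of $\rho$ [LW26]. For $k\ge3$, the best previous lower bound we know of in our model is the entangled bound $\Omega(d^{2-2/k})$ [AISW20]. We show that the nonadaptive cost reaches that of tomography already at $k=3$.

**Theorem 1.3 (Rényi entropies).** Fix an integer $k\ge3$.

1. There is $\epsilon_k>0$ such that estimating $S_k$ to additive error $\epsilon_k$ with nonadaptive unentangled measurements takes $\Theta(d^2)$ copies of $\psi$.
2. For large $d$, an adaptive unentangled algorithm achieves additive error $d^{-1/4}$, with probability $0.9$, from $O\big(d^2e^{-\frac14\sqrt{(\log d)/k}}\big)$ copies.

**Weak tomography.** Both algorithms begin by finding a vector $\widehat\psi$ whose fidelity $|\psi^\dagger\widehat\psi|^2$ is small but far above chance.

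**Theorem 1.4 (Weak tomography).** There are constants $C,c>0$ such that the following hold for an unknown pure state $\psi\in\mathbb C^D$.

1. If $0<\tau\le1/8$ and $D\ge e^{C\log^2(1/\tau)}$, an adaptive unentangled algorithm achieves fidelity $e^{-O(\log^2(1/\tau))}$, with probability $0.97$, from $O(\tau D)$ copies.
2. For Haar random $\psi$, every nonadaptive unentangled algorithm using at most $cD$ copies has expected fidelity $O(D^{-1/2})$.

**Related work.** Chen, Wang, and Zhang [CWZ24] point out that purifications might help unentangled measurements. Liu, Gong, Du, and Cai [LGDC24] prove this when the second half has constant dimension.

The closest work technically is that of Liu [Liu26], who separates adaptive from nonadaptive estimation of $\operatorname{tr}(\rho^k)$ to constant *additive* error, given copies of $\rho$. His algorithm recursively filters fresh copies onto the span of earlier outcomes. Our sieve is a variant of this recursion, which we analyze exactly for pure states and use to estimate the state itself. Our lower bound, like his, differentiates along a path of moment-matched ensembles. His states are bounded below by a multiple of the maximally mixed state, and his number of copies is polynomially smaller than the dimension. Neither holds here.

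Our bucketing and moment matching steps follow [PTTW25, HJW18]. A classical relative of Theorem 1.4(2) is the weak recovery threshold for phase retrieval with Gaussian measurements [MM19].

**Organization of the paper.** Section 2 is an informal overview, and Section 3 lists the results we use. Sections 4 to 6 give the algorithms. Section 7 bounds the derivatives of a nonadaptive test, and Section 8 deduces the lower bounds.

## 2 Technical overview

### 2.1 Sieving

Suppose $\psi$ has weight $w$ on a known subspace of dimension $m$. Its component there can be learned from about $m/w$ copies. For a subspace chosen blindly, this ratio is about $D$.

Now measure a few copies in a random basis. Heavier basis vectors are more likely to be observed, and an observed vector is about twice as heavy as a typical one. Passing to the span of the observed vectors therefore roughly halves $m/w$. After $O(\log(1/\tau))$ repetitions the ratio is $\tau D$, and we can afford tomography in the surviving subspace.

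### 2.2 From a weak estimate to the spectrum

By symmetry, the error of this estimate points in a uniformly random direction. This lets us convert the estimate into the matrix of $\psi$ plus Gaussian noise. Bucketing and local moment matching recover the singular values even when the noise carries $\Theta(\epsilon^4\log d)$ times the energy of the signal. Solving $e^{O(\log^2(1/\tau))}=\epsilon^4\log d$ gives Theorem 1.1.

### 2.3 The lower bound

Our hard states are normalized Gaussian vectors with a hidden covariance $\Sigma\otimes I$. We construct a path of distributions for $\Sigma$ along which the third moment changes. Along it, the derivative of any acceptance probability involves only *cyclic* derivatives in $\Sigma$ of orders three and four.

Integration by parts expresses these derivatives through products $v_{t_1}v_{t_1}^\dagger\cdots v_{t_j}v_{t_j}^\dagger$ of outcome projectors. A direct second moment bound loses a factor $j!$, because outcomes may be parallel, and the resulting series diverges. We prove that the Efron–Stein coefficients of a test are correspondingly small on tuples of nearly parallel outcomes. With this compensation the series converges geometrically when $n\le cD$.

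### 2.4 Discussion

We do not determine the adaptive complexity of the entanglement spectrum. It lies between $\Omega(d^2/\log^4d)$ and the bound of Theorem 1.1. A weak tomography algorithm with fidelity $\tau^{O(1)}$ would let our proof save a power of $\log d$. We do not know whether one exists.

## 3 Preliminaries

We identify $x\in\mathbb C^d\otimes\mathbb C^d$ with a $d\times d$ matrix $X$, so that $(B\otimes I)x$ corresponds to $BX$ and $\rho=\Psi\Psi^\dagger$. Schatten norms are written $\|\cdot\|_p$, and logarithms are natural unless marked.

A *standard Gaussian* vector or matrix has independent circular complex Gaussian entries of variance 1. The operator norm of a $d\times d$ standard Gaussian is $(2+o(1))\sqrt d$ in probability, and it exceeds $3\sqrt d$ with probability $e^{-\Omega(d)}$. For a $d\times d$ matrix $\sigma\succeq0$, Chebyshev's sum inequality gives
$$\operatorname{tr}(\sigma^a)\operatorname{tr}(\sigma^b)\le d\operatorname{tr}(\sigma^{a+b})\qquad(a,b\ge0,\ \sigma^0=I).\tag{1}$$

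**Theorem 3.1 (Uniform POVM tomography [GKKT20, Theorem 5]).** Measuring $N\ge m$ copies of an $m$-dimensional state $\sigma$ with the uniform POVM yields a Hermitian $\widehat\sigma$ with $\|\widehat\sigma-\sigma\|_\infty=O(\sqrt{m/N})$, with probability $0.99$.

For pure $\sigma$, the top eigenvector of $\widehat\sigma$ has fidelity at least $1-2\|\widehat\sigma-\sigma\|_\infty$. Thus $O(m)$ copies give any fixed fidelity below 1.

**Theorem 3.2 (Local moment matching [PTTW25, Theorem 7.1], after [HJW18]).** Let $\beta\in[0,B]^d$ be sorted, with $\sum_i\beta_i\le1$. Given estimates of $\sum_i\beta_i^k$ with errors at most $V_k$ for $k=1,\dots,K$, a randomized algorithm outputs $\widehat\beta$ with
$$\mathbb E\,d_{\rm TV}(\widehat\beta,\beta)=O\Big(\frac{\sqrt{Bd}}K+2^{9K/2}B\sum_{k=1}^KB^{-k}V_k\Big).$$

**Theorem 3.3 (Permanents of PSD matrices [AGGS17]).** For every $j\times j$ Hermitian matrix $M\succeq0$,
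$$\inf\{\Delta_1\cdots\Delta_j:\operatorname{diag}(\Delta)\succeq M\}\le5^j\operatorname{per}(M).$$

We can *symmetrize* any pure state estimator by applying one Haar random unitary to all copies and undoing it on the output. The law of the output is then invariant under unitaries fixing $\psi$. Hence
$$\widehat\psi=\sqrt F\,e^{i\theta}\psi+\sqrt{1-F}\,\xi,\tag{2}$$
where $\xi$ is uniform on the unit sphere of $\psi^\perp$ and independent of the fidelity $F$ and the phase $\theta$.

## 4 The sieving algorithm

In this section $\psi\in\mathbb C^D$ is any pure state.

**Definition 4.1 (Sieving algorithm).** Given $0<\tau\le1/8$, set $R=\lceil\log_{3/2}(1/\tau)\rceil$, $m_0=D$, $m_{\ell+1}=\lceil\tau m_\ell\rceil$, and $V_0=\mathbb C^D$. For $\ell=0,\dots,R-1$:

1. Choose a Haar random orthonormal basis of $V_\ell$.
2. Measure copies in this basis, with one extra outcome for $V_\ell^\perp$, until $m_{\ell+1}$ copies have landed in $V_\ell$.
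3. Let $V_{\ell+1}$ be the span of the observed basis vectors, padded to dimension $m_{\ell+1}$ with the unobserved ones of lowest index.

Finally, project copies onto $V_R$ until $O(m_R)$ have succeeded, measuring each with the uniform POVM on $V_R$. Use Theorem 3.1 to estimate the projected state to fidelity $1/2$.

Let $w_\ell$ be the squared norm of the projection of $\psi$ onto $V_\ell$.

**Lemma 4.2 (One round).** Write $m=m_\ell$ and $s=m_{\ell+1}<m$. Conditioned on the earlier rounds, $w_{\ell+1}/w_\ell\sim\operatorname{Beta}(2s,m-s)$.

*Proof.* Conditioned on landing in $V_\ell$, the outcome probabilities in a Haar random basis are $\operatorname{Dirichlet}(1,\dots,1)$. Given the counts $h_1,\dots,h_m$, they are $\operatorname{Dirichlet}(1+h_1,\dots,1+h_m)$. The $s$ retained indices are determined by the counts and include all $s$ observations. Their parameters therefore sum to $2s$, and the other parameters sum to $m-s$. ∎

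**Theorem 4.3 (Performance of the sieve).** If $\tau^RD\ge10$, then with probability $0.97$ the sieve uses $O(\tau D)$ copies and achieves fidelity at least $\tau^R/25$.

*Proof.* In every round, $10\le s\le1.1\tau m\le m/4$. Put $\kappa_\ell=m_\ell/w_\ell$. The reciprocal of a $\operatorname{Beta}(2s,m-s)$ variable has mean $(m+s-1)/(2s-1)$, so
$$\mathbb E\kappa_{\ell+1}\le\frac s{2s-1}\cdot\frac{m+s}m\,\mathbb E\kappa_\ell\le\frac{10}{19}\cdot\frac54\,\mathbb E\kappa_\ell\le\frac23\,\mathbb E\kappa_\ell .$$
Thus $\mathbb E\kappa_\ell\le(2/3)^\ell D$, and in particular $\mathbb E\kappa_R\le\tau D$.

Round $\ell$ uses $\mathbb E[s/w_\ell]\le1.1\tau\,\mathbb E\kappa_\ell$ copies in expectation, and the last step uses $O(\mathbb E\kappa_R)$. The total is $O(\tau D)$, and we abort at 100 times this bound. By Markov's inequality, with probability $0.99$,
$$w_R\ge\frac{m_R}{100\tau D}\ge\frac{8\tau^R}{100}.$$
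With probability $0.99$, the last step achieves fidelity at least $w_R/2$ with $\psi$. ∎

This proves Theorem 1.4(1).

### 4.1 Gaussian samples

A *Gaussian sample at noise level $\nu$* is a vector $e^{i\theta}\psi+\sqrt{\nu/D}\,G$, where $G$ is a standard Gaussian independent of the phase $\theta$.

**Proposition 4.4 (Simulating a Gaussian sample).** There is a constant $\nu_0$ such that, for $\nu_0\le\nu\le D$, an adaptive unentangled algorithm using $O(De^{-\frac12\sqrt{\log\nu}})$ copies has an output which, under a suitable coupling, equals a Gaussian sample at level $\nu$ with probability $0.95$.

*Proof.* Set $\tau=e^{-\frac12\sqrt{\log\nu}}$. Since $1/(4\log1.5)<0.62$, we have $\tau^{-R}\le\nu^{0.7}$ when $\nu_0$ is large. Run the symmetrized sieve, returning an arbitrary unit vector if it aborts. Its output has the form (2), and $F\ge\nu^{-0.7}/25$ with probability $0.97$.

Measure $N=\lceil\tau D\rceil$ more copies with $\{\widehat\psi\widehat\psi^\dagger,I-\widehat\psi\widehat\psi^\dagger\}$, and let $\widehat F$ be the frequency of the first outcome. Given $F\in(0,1)$,
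$$\mathbb E\Big[(\sqrt{\widehat F}-\sqrt F)^2+(\sqrt{1-\widehat F}-\sqrt{1-F})^2\Big]\le\frac{\mathbb E(\widehat F-F)^2}{F(1-F)}=\frac1N.\tag{3}$$
The left side vanishes for $F\in\{0,1\}$. So $\widehat F<F/4$ has conditional probability at most $4/(NF)$. When the sieve succeeds and $\nu_0$ is large, this is at most $0.01$.

The vector $\xi$ is independent of $(F,\theta,\widehat F)$. We can therefore write a standard Gaussian, independent of this triple, as $G=a\psi+b\xi$ with $b^2\sim\operatorname{Gamma}(D-1)$. Then
$$\mathbb E\|\sqrt D\xi-G\|^2\le1+\mathbb E(D-b^2)^2/D=2.$$
Put $y=\sqrt{D\widehat F}e^{i\theta}\psi+\sqrt{1-\widehat F}\,G$. By (3),
$$\mathbb E\|\sqrt D\widehat\psi-y\|\le\sqrt{D/N}+\sqrt2\le2/\sqrt\tau.$$

The algorithm adds $\lambda=200/\sqrt\tau$ times a fresh standard Gaussian to $\sqrt D\widehat\psi$. By Pinsker's inequality, Gaussians with covariance $\lambda^2I$ and means $x,y$ are at total variation distance at most $\|x-y\|/\lambda$. So, except with probability $0.01$, the result can be coupled to equal
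$$\sqrt{D\widehat F}\,e^{i\theta}\psi+\sqrt{1-\widehat F+\lambda^2}\;G',$$
where $G'$ is a standard Gaussian independent of $(\widehat F,\theta)$. Dividing by $\sqrt{D\widehat F}$ gives a sample at the known level
$$(1-\widehat F+\lambda^2)/\widehat F\le100\nu^{0.7}(1+\lambda^2)\le\nu.$$
The algorithm adds further noise to reach level exactly $\nu$. ∎

## 5 Moment estimation

Now let $D=d^2$. Conditioning on the phase and absorbing it into $\Psi$, we write a Gaussian sample as $Y=\Psi+(\sqrt\nu/d)G$.

One sample can be *split* into $q$ independent samples at level $\nu'=q\nu$. Draw fresh standard Gaussians $G_1,\dots,G_q$ with average $\overline G$, and set $Y_i=Y+(\sqrt{\nu'}/d)(G_i-\overline G)$. The resulting noises are jointly Gaussian and uncorrelated.

**Lemma 5.1 (Moment estimator).** Let $Y_1,\dots,Y_{2k}$ be independent samples at level $\nu'$. For a fixed projector $Q$, put $\sigma=Q\rho Q$ and $M_i=QY_i$. Then $Z_k=\operatorname{Re}\operatorname{tr}(M_1M_2^\dagger\cdots M_{2k-1}M_{2k}^\dagger)$ has mean $\operatorname{tr}(\sigma^k)$, and
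$$\operatorname{Var}Z_k\le\frac1d\sum_{t=1}^{2k}\binom{2k}t\Big(\frac{\nu'}d\Big)^t\operatorname{tr}(\sigma^{2k-t}).$$

*Proof.* Expand each factor into signal and noise. Terms with different sets of noise positions are uncorrelated, and the term without noise is $\operatorname{tr}(\sigma^k)$. For independent standard Gaussians and fixed matrices $A_i$,
$$\mathbb E|\operatorname{tr}(G_1A_1\cdots G_tA_t)|^2=\prod_i\|A_i\|_2^2.$$
A run of $\ell$ signal factors has squared Frobenius norm at most $\operatorname{tr}(\sigma^\ell)$. By (1), a term with $t$ noise factors has second moment at most $(\nu'/d^2)^t\,d^{t-1}\operatorname{tr}(\sigma^{2k-t})$. ∎

### 5.1 Application: Rényi entanglement entropy

*Proof of the upper bounds in Theorem 1.3.* For part 2, apply Proposition 4.4 with $\nu=d^{1/(4k)}$, split the sample into $2k$, and take $Q=I$. By (1), $\operatorname{tr}(\rho^{2k-t})\le d^{t-1}\operatorname{tr}(\rho^{2k-1})$. Since $\operatorname{tr}(\rho^k)\ge d^{1-k}$,
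$$\operatorname{tr}(\rho^{2k-1})\le\operatorname{tr}(\rho^k)^{2-1/k}\le d^{1-1/k}\operatorname{tr}(\rho^k)^2.$$
Hence
$$\frac{\operatorname{Var}Z_k}{\operatorname{tr}(\rho^k)^2}\le(1+2k\nu)^{2k}d^{-1-1/k}=o(d^{-1/2}).$$
By Chebyshev's inequality, $\frac1{1-k}\log Z_k$ has the required accuracy.

For part 1, use symmetrized uniform POVM tomography, which is nonadaptive. With $O(d^2)$ copies, $1-F$ in (2) is below any chosen constant. Write the matrix of $\xi$ as $\Xi=(G-a\Psi)/b$, as in Section 4.1. With probability $1-o(1)$,
$$\|\Xi\|_{2k}=O\big(d^{1/(2k)-1/2}+\|\Psi\|_{2k}\big)=O(\|\Psi\|_{2k}).$$
So $\|\widehat\Psi\|_{2k}=(1\pm O(\sqrt{1-F}))\|\Psi\|_{2k}$. This suffices because $\|\Psi\|_{2k}^{2k}=\operatorname{tr}(\rho^k)$. ∎

## 6 The spectrum learning algorithm

Write $s_i(\cdot)$ for the $i$-th largest singular value.

**Definition 6.1 (Spectrum learning algorithm).** Given $\epsilon\le1/2$, set
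$$K=\lfloor\tfrac1{10}\log_2d\rfloor,\quad\nu=\epsilon^4K,\quad\nu'=(2K+1)\nu,\quad\eta=3\sqrt{\nu'/d},\quad B=4\eta^2/\epsilon^2.$$

1. **Sieving.** Obtain a Gaussian sample at level $\nu$, and split it into $Y_0,\dots,Y_{2K}$.
2. **Bucketing.** Let $\Pi$ project onto the left singular vectors of $Y_0$ with singular value at least $\eta/\epsilon$, and let $r$ be its rank. Set $\widehat\alpha_i=s_i(Y_0)^2$ for $i\le r$.
3. **Moment estimation.** Compute $Z_1,\dots,Z_K$ from $Y_1,\dots,Y_{2K}$, with $Q=I-\Pi$.
4. **Local moment matching.** Apply Theorem 3.2 with $V_k=10\sqrt K(2B)^k$ to obtain the other $d-r$ entries. Sort the combined list.

*Proof of Theorem 1.1.* It suffices to achieve error $O(\epsilon)$ and then rescale $\epsilon$. In the stated range $\nu=\Omega(\log^{1/5}d)$, so Proposition 4.4 gives the copy bound. We analyze the remaining steps on an exact Gaussian sample, at a cost of $0.05$ in probability. Fix $Y_0$ with $\|Y_0-\Psi\|_\infty\le\eta$, an event of probability $1-o(1)$.

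For $i\le r$, Weyl's inequality places both $s_i(\Psi)$ and $s_i(\Pi\Psi)$ within $\eta\le\epsilon s_i(Y_0)$ of $s_i(Y_0)$. Therefore
$$\sum_{i\le r}|\widehat\alpha_i-\alpha_i|=O(\epsilon),\qquad\sum_{i\le r}\alpha_i-\operatorname{tr}(\Pi\rho)=O(\epsilon).$$
Let $\beta_1\ge\dots\ge\beta_{d-r}$ be the eigenvalues of $\sigma=Q\rho Q$ on the range of $Q$. Cauchy interlacing gives $\beta_i\ge\alpha_{r+i}$, so
$$\sum_i|\beta_i-\alpha_{r+i}|=\sum_{i\le r}\alpha_i-\operatorname{tr}(\Pi\rho)=O(\epsilon).$$

It remains to estimate $\beta$. Since $\|Q\Psi\|_\infty\le\eta/\epsilon+\eta$, we have $\beta_1\le B$. Lemma 5.1 gives $\operatorname{Var}Z_k\le(B+\nu'/d)^{2k}\le(2B)^{2k}$. So with probability $0.99$, every $Z_k$ has error at most $V_k$. Now $Bd=O(\epsilon^2K^2)$, and Theorem 3.2 bounds the expected error by
$$O(\epsilon+2^{6K}B)=O(\epsilon+\epsilon^2K^2d^{-0.4})=O(\epsilon).$$
Markov's inequality finishes the proof, since sorting cannot increase the distance to a sorted vector. ∎

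## 7 Derivatives of a nonadaptive test

Consider a nonadaptive test on $n\le cD$ copies of a pure state in $\mathbb C^D$. Here $c\le1$ is a small constant and $D$ is large. All bounds below are uniform over tests.

We may fix the random seed and refine each POVM to rank one. The $t$-th POVM is then given by a probability measure $\mu_t$ on unit vectors with $\mathbb E_{\mu_t}vv^\dagger=I/D$. On the state $g/\|g\|$, its outcome $v_t$ has $\mu_t$-density $D|v_t^\dagger g|^2/\|g\|^2$. Let $P_g$ be the product of these outcome laws, and $\mu$ the product of the $\mu_t$. The test is a function $f(v_1,\dots,v_n)\in[0,1]$, and it accepts with probability $\varphi(g)=\mathbb E_{P_g}f$.

Let $\mathsf E_t^g$ integrate out $v_t$ under $P_g$. The Efron–Stein components of $f$ are
$$f_S^g=\prod_{t\in S}(I-\mathsf E_t^g)\prod_{t\notin S}\mathsf E_t^g\,f,\qquad S\subseteq[n].$$
Each depends only on $v_S=(v_t)_{t\in S}$. They satisfy $|f_S^g|\le2^{|S|}$ and $\sum_S\mathbb E_{P_g}|f_S^g|^2\le1$.

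Throughout, $g$ is Gaussian with density $\gamma(g)\propto\exp(-g^\dagger\Gamma^{-1}g)$, where $\frac12I\preceq\Gamma\preceq2I$. Put $s=D/\|g\|^2$. Comparison with a $\operatorname{Gamma}(D)$ variable gives $\mathbb Es^p\le4^p$ for integers $0\le p\le D/2$.

### 7.1 A weighted level-$j$ inequality

**Definition 7.1 (Weight of a tuple).** For unit vectors $v_S$, let
$$\omega(v_S)=\min\Big\{\prod_{t\in S}\Delta_t:\operatorname{diag}(\Delta)\succeq\operatorname{Gram}(v_S)\Big\},\qquad\omega(v_\varnothing)=1.$$

If $|S|=j$, then $1\le\omega(v_S)\le j^j$. An optimal $\Delta$ for $S$ remains feasible on every subset of $S$. Hence
$$\omega(v_S)\ge\Delta_t\,\omega(v_{S\setminus t}),\qquad\omega(v_{A\sqcup A'})\ge\omega(v_A)\,\omega(v_{A'}).\tag{4}$$

By Wick's formula, $\operatorname{per}\operatorname{Gram}(v_S)=\mathbb E\prod_t|v_t^\dagger x|^2$, where $x$ is a standard Gaussian on the span of $v_S$. The norm of $x$ is independent of its direction, and $\mathbb E\|x\|^{2j}\le(2j)^j$. So Theorem 3.3 supplies a vector $z$ with
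$$\|z\|^2=j,\qquad\prod_{t\in S}|v_t^\dagger z|^2\ge10^{-j}\omega(v_S).\tag{5}$$

**Lemma 7.2 (Weighted level-$j$ inequality).** There is a universal constant $C_0$ such that, for $0\le j\le\sqrt D$,
$$\mathbb E_g\sum_{|S|=j}\mathbb E_\mu\big[\omega(v_S)\,|f_S^g(v_S)|^2\big]\le C_0^j.$$

*Proof.* The case $j=0$ is trivial. Call $g$ *typical* if $D/4\le\|g\|^2\le4D$. Atypical $g$ contribute at most $(4nj)^je^{-\Omega(D)}\le1$.

*Step 1: differences.* Fix $S$ and two tuples $v,v'$ indexed by $S$. For each $t\in S$, apply to $f$ the operation "evaluate at $v_t$ minus evaluate at $v_t'$". This gives a function $h$ of the outcomes outside $S$, and
$$f_S^g(v)=\mathbb E_{v'\sim P_g}\,\mathbb E_{P_g}h.\tag{6}$$
Let $h_A^g$ be the Efron–Stein components of $h$, and set
$$N(g)=\sum_{A\subseteq[n]\setminus S}2^{-|A|}\,\mathbb E_{P_g}|h_A^g|^2.$$
The function $h_A^g$ is obtained by applying the same differences to $f^g_{S\cup A}$. When $v,v'\sim P_g$ independently, each difference doubles the squared norm. Thus, for every $g\ne0$,
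$$\sum_{|S|=j}\mathbb E_{v,v'\sim P_g}N(g)=2^j\sum_{U\subseteq[n]}\binom{|U|}j2^{j-|U|}\,\mathbb E_{P_g}|f_U^g|^2\le4^j.\tag{7}$$

*Step 2: a holomorphic shift.* Let $g$ be typical, let $z$ be given by (5) for the tuple $v$, and put $g_\zeta=g+\zeta z$. On the coordinates outside $S$, define a complex product measure $Q_\zeta$ whose $t$-th factor has $\mu_t$-density
$$x\mapsto D\,(x^\dagger g_\zeta)(g^\dagger x)/(g^\dagger g_\zeta).$$
Each factor has total mass 1, and $Q_0=P_g$. Since $\|z\|<\|g\|$, the integral $\int h\,dQ_\zeta$ is holomorphic on a neighborhood of the disc $|\zeta|\le1$.

On this disc, the $t$-th factor has a density $\ell_t$ with respect to the $t$-th factor of $P_{g_\zeta}$, and
$$\mathbb E_{P_{g_\zeta}}|\ell_t-1|^2\le\frac{\|g\|^2\|g_\zeta\|^2}{|g^\dagger g_\zeta|^2}-1\le\frac{\|z\|^2}{\|g\|^2-\|z\|^2}\le\frac{8j}D.$$
The middle inequality holds because $g$ is within $\|z\|$ of the line through $g_\zeta$. Expanding $\prod_t\ell_t=\sum_A\prod_{t\in A}(\ell_t-1)$ and applying Cauchy–Schwarz gives
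$$\Big|\int h\,dQ_\zeta\Big|^2\le(1+16j/D)^nN(g_\zeta)\le e^{16j}N(g_\zeta).\tag{8}$$

*Step 3: averaging over a circle.* Let $p(x)=\prod_{t\in S}v_t^\dagger x$, and define $p'$ likewise from $v'$. Write $\operatorname{avg}$ for the average over $|\zeta|=1$. Jensen's formula, a direct calculation, and subharmonicity give, respectively,
$$\begin{aligned}\operatorname{avg}\log|p(g_\zeta)|&\ge\log|p(z)|,\\ \operatorname{avg}\log\gamma(g_\zeta)&=\log\gamma(g)-z^\dagger\Gamma^{-1}z\ge\log\gamma(g)-2j,\\ \operatorname{avg}\log\Big|p'(g_\zeta)\int h\,dQ_\zeta\Big|&\ge\log|p'(g)\,\mathbb E_{P_g}h|.\end{aligned}$$
Combining these with (5), (8), and the concavity of the logarithm,
$$\gamma(g)\,\omega(v)\,|p'(g)|^2\,|\mathbb E_{P_g}h|^2\le(10e^{18})^j\operatorname{avg}\big[(\gamma\,|pp'|^2N)(g+\zeta z)\big].$$
Integrate over typical $g$ with respect to Lebesgue measure. The shift $\zeta z$ does not depend on $g$, and $\|g+\zeta z\|^2\le9D$. So the right side is at most
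$$(10e^{18})^j\,\mathbb E_g\big[\mathbf 1_{\|g\|^2\le9D}\,|p(g)p'(g)|^2N(g)\big].$$

Finally, average over $v,v'\sim\mu$ and sum over $S$. Under $P_g$, the tuples $v,v'$ have $\mu$-densities $s^j|p(g)|^2$ and $s^j|p'(g)|^2$. By (7), the right side becomes at most $(10e^{18}\cdot81\cdot4)^j$. By (6) and Jensen's inequality, the left side becomes at least $4^{-j}$ times the contribution of typical $g$ to the lemma. ∎

### 7.2 Helper lemmas: kernels

A *kernel of degree $j$* is a family $T=(T_S)_{|S|=j}$ of bounded functions $T_S(v_S)$ with scalar, vector, or matrix values. Constants are kernels of degree 0. Define
$$(TT')_S=\sum_{S=A\sqcup A'}T_AT'_{A'},\qquad\|T\|_\omega^2=\sum_S\mathbb E_\mu\frac{\|T_S\|_2^2}{\omega(v_S)},\qquad\langle T\rangle_g=\sum_S\mathbb E_\mu[T_Sf_S^g].$$
For a scalar kernel of degree $j\le\sqrt D$, possibly depending on $g$, Cauchy–Schwarz and Lemma 7.2 give
$$\mathbb E_g|\langle T\rangle_g|\le C_0^{j/2}\big(\mathbb E_g\|T\|_\omega^2\big)^{1/2}.\tag{9}$$

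Let $H$ be the degree 1 kernel $H_{\{t\}}=v_tv_t^\dagger$. A *word* is a product of the letters $H$ and $\Gamma$. The adjoint of a word is the reversed word.

**Lemma 7.3 (Norms of products).**

1. If scalar kernels $T_1,\dots,T_q$ have total degree $j$, then $\|T_1\cdots T_q\|_\omega^2\le q^j\prod_i\|T_i\|_\omega^2$.
2. If a word $W$ has $j$ letters $H$ and $b$ letters $\Gamma$, then $\|Wu\|_\omega^2\le4^bc^j\|u\|^2$ for all $u\in\mathbb C^D$.

*Proof.* For part 1, a set of size $j$ has at most $q^j$ ordered partitions into $q$ parts. Apply Cauchy–Schwarz, (4), and independence.

For part 2, let $Y$ be a vector kernel and let $\Delta$ be optimal for $v_S$. Since $(HY)_S=\sum_{t\in S}(v_t^\dagger Y_{S\setminus t})\,v_t$,
$$\frac{\|(HY)_S\|^2}{\omega(v_S)}\le\sum_{t\in S}\frac{\Delta_t|v_t^\dagger Y_{S\setminus t}|^2}{\omega(v_S)}\le\sum_{t\in S}\frac{|v_t^\dagger Y_{S\setminus t}|^2}{\omega(v_{S\setminus t})}.$$
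Averaging over $v_t$ gives a factor $1/D$, and there are at most $n$ choices of $t$. Thus $\|HY\|_\omega^2\le c\|Y\|_\omega^2$. Also $\|\Gamma Y\|_\omega^2\le4\|Y\|_\omega^2$, and induction finishes the proof. ∎

### 7.3 The path expansion

Fix $k\ge1$. From here on, $C$ denotes a constant depending only on $k$, which may change between occurrences. Let $\partial_u=\sum_bu_b\,\partial/\partial g_b$ and $\bar\partial_w=\sum_b\bar w_b\,\partial/\partial\bar g_b$. By the heat equation for $\gamma$, the derivative of $\mathbb E\varphi(g)$ with respect to $\Gamma$ in the directions $u_1w_1^\dagger,\dots,u_kw_k^\dagger$ is
$$\Theta=\mathbb E\big[\partial_{u_1}\cdots\partial_{u_k}\bar\partial_{w_1}\cdots\bar\partial_{w_k}\varphi(g)\big].$$
Derivatives in non-Hermitian directions are defined by complex linearity.

A *strand* is a scalar kernel $w_i^\dagger Wu_l$, $w_i^\dagger Wg$, or $g^\dagger Wu_l$, where $W$ is a word. A *diagram* is a product of strands in which every $w_i$ and every $u_l$ occurs exactly once. It is *closed* if $g$ does not occur, and *open* otherwise.

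**Lemma 7.4 (Path expansion).** Let $L=\lceil\log^2D\rceil$. There is a finite list of triples $(a,e,T)$, with each $T$ a formal diagram, such that
$$\Theta=\sum_{(a,e,T)}(-1/D)^e\,\mathbb E\big[s^a\langle T\rangle_g\big]$$
and the following hold.

1. We have $k\le a\le L$, and $T$ is closed if $a<L$.
2. $T$ has $a-e$ letters $H$, at most $a+k$ letters $\Gamma$, and at most $e$ strands without an $H$.
3. At most $C^a\binom ae(2L)^e$ triples have given values of $a$ and $e$.
4. If $c$ is small enough in terms of $k$, and the $u_i,w_i$ are unit vectors, then the open diagrams contribute less than every inverse polynomial in $D$.

*Proof.* Differentiating the outcome density gives
$$\partial_u\mathsf E_t^gh=s\,\mathbb E_{\mu_t}\big[(g^\dagger v_tv_t^\dagger u)(I-\mathsf E_t^g)h\big].$$
Let $T$ be a homogeneous polynomial in the entries of $H$, with constant coefficients. Let $\dot T$ be the sum over all ways of replacing one occurrence of $H$ by $I$. Then $\mathbb E_{\mu_t}T_S=\dot T_{S\setminus t}/D$ for $t\in S$. Differentiating the factors of $f_S^g$ with $t\notin S$, and then those with $t\in S$, yields
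$$\partial_u\langle T\rangle_g=s\langle(g^\dagger Hu)T\rangle_g-\frac sD\langle(g^\dagger Hu)\dot T\rangle_g.$$
Also $\partial_us=-s^2g^\dagger u/D$. So if $T$ is a product of strands, $\partial_u(s^a\langle T\rangle_g)$ is a sum over the following moves.

- A *join* replaces one occurrence of the column vector $g$ by $u$.
- The *extension* multiplies $T$ by $g^\dagger Hu$ and raises $a$ by one.
- A *correction* has coefficient $-1/D$ and raises $a$ by one. It either deletes one $H$ and multiplies by $g^\dagger Hu$, or multiplies by $g^\dagger u$. We list the latter move $a$ times.

The rules for $\bar\partial_w$ are the adjoints of these.

Starting from $\varphi=\langle1\rangle_g$, apply the $\bar\partial_{w_i}$ and then the $\partial_{u_i}$. This gives diagrams with $k\le a\le2k$ and equally many occurrences of $g$ and $g^\dagger$. While a term is open and has $a<L$, choose a strand $g^\dagger Wu_l$ and remove its $g^\dagger$ by Gaussian integration by parts:
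$$\mathbb E[\bar g_b\,\phi(g)]=\mathbb E[\partial_{\Gamma e_b}\phi(g)].$$
This is valid because the singularities at the origin have order $O(L)$, much less than $D$. A join now merges $w_i^\dagger W'g$ with the chosen strand into $w_i^\dagger W'\Gamma Wu_l$. The other moves put $g^\dagger H\Gamma$ or $g^\dagger\Gamma$ in place of the removed $g^\dagger$. Each result is again a diagram with equally many $g$ and $g^\dagger$.

Only $k$ copies of the column vector $g$ are ever created, so there are at most $k$ joins. The process therefore stops, and part 1 holds. Let $e$ count the corrections. Only extensions raise the number of letters $H$. Each move adds at most one $\Gamma$. Only a correction can increase the number of strands without an $H$, and it does so by at most one. This proves part 2. Each step offers at most $k$ joins, one extension, and $2L$ corrections, which proves part 3.

For part 4, Lemma 7.3 gives $\|T\|_\omega\le C^ac^{(a-e)/2}(1+\|g\|)^{2k}$. By (9) and part 3, the open diagrams contribute at most $D^{O(k)}C^L(\sqrt c+2L/D)^L\le D^{O(k)}2^{-L}$. ∎

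### 7.4 Cyclic derivatives

Now let $D=d^2$ and $\Gamma=\Sigma\otimes I$, and write $\Phi(\Sigma)=\mathbb E\varphi(g)$. Let $\nabla$ be the $d\times d$ matrix of differential operators for which $\operatorname{tr}(B\nabla)$ is the derivative in $\Sigma$ in direction $B$.

**Theorem 7.5 (Cyclic derivative bound).** Fix $k$, and fix $c>0$ small enough in terms of $k$. For large $d$, all $\frac12I\preceq\Sigma\preceq2I$, and all matrices with $\|J_i\|_\infty\le1$,
$$|\operatorname{tr}(J_1\nabla\cdots J_k\nabla)\,\Phi(\Sigma)|\le C\,c^{k/2}d^{(k+1)/2}.$$

*Proof.* The expression is a linear functional $\Lambda$ of the form $\Theta$. Since $y^\dagger(B\otimes I)x=\operatorname{tr}(BXY^\dagger)$, it is determined by
$$\Lambda\Big[\prod_i(w_i^\dagger x_i)(y_i^\dagger u_i)\Big]=\operatorname{tr}(J_1X_1Y_1^\dagger\cdots J_kX_kY_k^\dagger).\tag{10}$$
It combines the $D^{2k}$ values of $\Theta$ on basis vectors with coefficients of modulus at most 1. So the open diagrams in Lemma 7.4 contribute $o(1)$.

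Consider a triple $(a,e,T)$ with $T=\prod_iw_i^\dagger W_iu_{\pi(i)}$ closed. Suppose $W_i$ has $j_i$ letters $H$ and $b_i$ letters $\Gamma$. Put $j=\sum_ij_i=a-e$ and $\beta_i=4^{b_i}c^{j_i}$. We claim that
$$\|\Lambda T\|_\omega^2\le(2k)^jD^e\,d^{k+1}\prod_i\beta_i.\tag{11}$$

*Rank-one decomposition.* If $j_i\ge1$, write $W_i=\Gamma^{b'}HW'$. Then $(W_i)_S=\sum_{t\in S}R_{t,S\setminus t}$, where $R_{t,A}=\Gamma^{b'}v_tv_t^\dagger W'_A$ has rank at most one. Define a positive measure on these matrices by
$$\int_i\phi(R)=\sum_A\sum_{t\notin A}\mathbb E_\mu\frac{\phi(R_{t,A})}{\omega(v_A)}.$$
Then
$$\int_iR^\dagger R\preceq\beta_iI,\qquad\int_iRR^\dagger\preceq\beta_iI.\tag{12}$$
For the first inequality, average over $v_t$ and then apply Lemma 7.3(2) to $W'$. For the second, fix $v_t$, apply that lemma to $W'^\dagger v_t$, and then average over $v_t$. If $j_i=0$, use instead the counting measure on the $D$ terms of a spectral decomposition of $W_i$. Then (12) again holds.

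Each $(\Lambda T)_S$ is now a sum of at most $k^j2^jD^e$ terms $\Lambda(R_1,\dots,R_k)$, in which $R_i$ replaces $W_i$. The three factors count the partitions of $S$, the choices of $t$ in each part, and the spectral terms. Apply Cauchy–Schwarz and (4). Disjoint index sets carry independent outcomes, so the terms that arise are among those of the product measure. This gives
$$\|\Lambda T\|_\omega^2\le(2k)^jD^e\int_1\cdots\int_k|\Lambda(R_1,\dots,R_k)|^2.$$

*Bounding the trace.* Write $R_i=r_ix_iy_i^\dagger$ with $r_i\ge0$ and unit vectors $x_i,y_i$. By (10), $\Lambda(R_1,\dots,R_k)$ is $r_1\cdots r_k$ times a single trace. That trace contains the $J$'s and, for each $i$, one factor $X_i$ and one factor $Y_i^\dagger$. Rotate it to begin with $X_1$, and use $|\operatorname{tr}(X_1Z)|\le\|Z\|_2$.

Now remove the factors of $Z$ from the left. A factor $J_i$, or the first of the two factors coming from $R_i$, has operator norm at most 1 and can be dropped. When we reach the second factor coming from $R_i$, say $X_i$, the remaining product $Z'$ does not depend on $R_i$. By (12), with $E_{ab}$ the matrix units,
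$$\int_ir_i^2\|X_iZ'\|_2^2\le\beta_i\sum_{a,b}\|E_{ab}Z'\|_2^2=\beta_i\,d\,\|Z'\|_2^2.$$
The same holds for $Y_i^\dagger$. At the end we are left with $\|I\|_2^2=d$. This proves (11).

By (9), (11), and Lemma 7.4, the closed diagrams contribute at most
$$d^{(k+1)/2}\sum_{a\ge k}C^a\sum_e\binom ae\Big(\frac{2L}d\Big)^ec^{(a-e)/2}=d^{(k+1)/2}\sum_{a\ge k}C^a\Big(\sqrt c+\frac{2L}d\Big)^a.$$
For small $c$ and large $d$, the last sum is $O_k(c^{k/2})$. ∎

## 8 The lower bounds

### 8.1 Weak tomography

*Proof of Theorem 1.4(2).* Take $\Gamma=I$, so that $\psi=g/\|g\|$ is Haar random. Let $M=\mathbb E[gg^\dagger\mid v_1,\dots,v_n]-I$, which has mean zero. For a Hermitian matrix $B$, take $f$ to be the indicator of $\operatorname{tr}(BM)>0$. The derivative of $\mathbb E\varphi(g)$ in direction $B$ is then
$$\mathbb E\big[(g^\dagger Bg-\operatorname{tr}B)\varphi(g)\big]=\tfrac12\,\mathbb E|\operatorname{tr}(BM)|.$$
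By Lemma 7.4 with $k=1$ and by (9), this is at most
$$\sum_{a\ge1}\sum_eC^a\binom ae\Big(\frac{2L}D\Big)^e\|\operatorname{tr}(BH^{a-e})\|_\omega+\frac{\|B\|_2}D.$$

Now give $B$ independent real $N(0,1)$ coordinates in an orthonormal basis of the Hermitian matrices. Then $\mathbb E_B|\operatorname{tr}(BM)|=\sqrt{2/\pi}\,\|M\|_2$, while Lemma 7.3 gives
$$\mathbb E_B\|\operatorname{tr}(BH^j)\|_\omega^2=\|H^j\|_\omega^2\le c^jD.$$
Summing the series shows $\mathbb E\|M\|_2=O(\sqrt D)$.

Since $\|g\|$ is independent of $\psi$ and the outcomes, the posterior mean of $\psi\psi^\dagger$ is $(I+M)/D$. The expected fidelity of any estimate is therefore at most $(1+\mathbb E\|M\|_2)/D=O(D^{-1/2})$. ∎

### 8.2 Hard to distinguish ensembles

By restricting to subspaces, we may assume $d=3m$.

**Definition 8.1 (Hard ensembles).** Fix $0<\delta\le1/20$ and $r\in[-1,1]$. Independently draw a Haar random $m\times m$ unitary $U$ and two $m\times m$ Gaussian matrices $G_0,G_1$ with entries of variance $1/m$. Set
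$$G_2=rG_1U+\sqrt{1-r^2}\,G_0,\qquad A_r=\begin{pmatrix}0&G_1&G_2\\G_1^\dagger&0&U\\G_2^\dagger&U^\dagger&0\end{pmatrix}.$$
Let $\Sigma=I+\delta A_r$ if $\|A_r\|_\infty\le7$, and $\Sigma=I$ otherwise. The ensemble $\mathcal E_r$ is the law of $\Psi=\Sigma^{1/2}G/\|\Sigma^{1/2}G\|_2$, where $G$ is an independent $d\times d$ standard Gaussian.

The event $\|A_r\|_\infty>7$ has probability $e^{-\Omega(d)}$, uniformly in $r$.

**Lemma 8.2 (Interpolation identity).** For every smooth, compactly supported function $\phi$ on Hermitian matrices,
$$\frac d{dr}\mathbb E\,\phi(A_r)=\mathbb E\big[(\mathcal D_{r,U}\phi)(A_r)\big].$$
Here $\mathcal D_{r,U}$ is a sum of eight operators $\operatorname{tr}(J_1\nabla\cdots J_k\nabla)$ with $\|J_i\|_\infty\le1$. Four have $k=3$ and coefficient $\pm m^{-2}$, and four have $k=4$ and coefficient $\pm rm^{-3}$.

*Proof.* By Fourier inversion, it suffices to treat $\phi(A)=e^{\operatorname{tr}(AN)}$ with $N$ anti-Hermitian. On this function, $\nabla$ acts as multiplication by $N$. Write $N_{ab}$ for the blocks of $N$, and set
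$$P_0=\frac{N_{31}N_{12}}m,\quad Q_0=\frac{N_{21}N_{13}}m,\quad P=N_{32}+rP_0,\quad Q=N_{23}+rQ_0.$$
Integrating out $G_0$ and $G_1$ gives
$$\mathcal X:=\mathbb E[\phi(A_r)\mid U]=\exp\Big(\tfrac1m\operatorname{tr}(N_{21}N_{12}+N_{31}N_{13})+\operatorname{tr}(UP)+\operatorname{tr}(U^\dagger Q)\Big).$$
So the derivative in $r$ is $\mathbb E[(\operatorname{tr}(UP_0)+\operatorname{tr}(U^\dagger Q_0))\mathcal X]$.

We now use the Schwinger–Dyson identity. By Haar invariance and complex linearity, the derivation $U\mapsto E_{ab}U$, $U^\dagger\mapsto-U^\dagger E_{ab}$ sends every smooth function of $U$ to one of mean zero. Applying it to $\operatorname{tr}(E_{ba}UP_0)\mathcal X$ and summing over $a,b$ gives
$$m\,\mathbb E[\operatorname{tr}(UP_0)\mathcal X]=\mathbb E\big[(\operatorname{tr}(P_0Q)-\operatorname{tr}(UP_0UP))\mathcal X\big].$$
The same identity holds with $(U,P_0,P)$ and $(U^\dagger,Q_0,Q)$ exchanged. Hence we may take $\mathcal D_{r,U}$ to be
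$$\frac1m\Big(\operatorname{tr}(P_0Q)+\operatorname{tr}(Q_0P)-\operatorname{tr}(UP_0UP)-\operatorname{tr}(U^\dagger Q_0U^\dagger Q)\Big)$$
with $N$ replaced by $\nabla$. Expanding $P$ and $Q$ gives the eight terms. Each $J_i$ has a single nonzero block, equal to $I$, $U$, or $U^\dagger$. ∎

**Proposition 8.3 (Indistinguishability).** For every small enough constant $c>0$, the acceptance probabilities on $\mathcal E_1$ and $\mathcal E_{-1}$ of a nonadaptive test using at most $cd^2$ copies differ by $O(c^{3/2})+o(1)$.

*Proof.* Smooth the indicator of $\{\|A\|_\infty\le9\}$ by a bump of width $d^{-2}$ in each real coordinate. The resulting function $\chi$ equals 1 when $\|A\|_\infty\le8$ and vanishes when $\|A\|_\infty\ge10$. Put $\phi(A)=\chi(A)\Phi(I+\delta A)$. The acceptance probability on $\mathcal E_r$ is $\mathbb E\phi(A_r)+o(1)$.

All derivatives of $\phi$ of order at most four are bounded by $d^{O(1)}$. For the factor $\Phi$, this follows by differentiating the Gaussian density and using $0\le\varphi\le1$. So the event $\|A_r\|_\infty>7$ contributes $o(1)$ in Lemma 8.2. On its complement we apply Theorem 7.5, obtaining
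$$\Big|\frac d{dr}\mathbb E\phi(A_r)\Big|=O\big(m^{-2}c^{3/2}d^2+m^{-3}c^2d^{5/2}\big)+o(1)=O(c^{3/2})+o(1).$$
Integrate over $r\in[-1,1]$ and average over the test's random seed. ∎

**Lemma 8.4 (Separated moments).** Fix $k\ge3$, and let $\delta$ be small enough in terms of $k$. Under $\mathcal E_{\pm1}$, the quantity $d^{k-1}\operatorname{tr}(\rho^k)$ converges in probability to a constant $M_k^\pm$, and $M_k^+>M_k^-$. Moreover, $\|\rho\|_\infty\le7/d$ with probability $1-o(1)$.

*Proof.* For $r=\pm1$, conjugation by $\operatorname{diag}(I,I,U)$ turns the blocks $G_1,G_2,U$ into $G_1,\pm G_1,I$. So $\frac1d\operatorname{tr}(A_{\pm1}^\ell)$ is a fixed linear combination of the moments $\frac1m\operatorname{tr}((G_1^\dagger G_1)^i)$, and it converges in probability. For $\ell=1,2,3$ the limits are $0,2,\pm2$. Consequently $\frac1d\operatorname{tr}(\Sigma^\ell)$ converges to
$$\sigma_\ell^\pm=1+2\binom\ell2\delta^2\pm2\binom\ell3\delta^3+O_\ell(\delta^4).$$
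Since $\operatorname{tr}\Sigma=d$, we have $\|\Sigma^{1/2}G\|_2^2/d^2\to1$.

The moments $\frac1d\operatorname{tr}((G^\dagger\Sigma G/d)^k)$ of a compound Wishart matrix converge in probability to
$$M_k^\pm=\sum_\pi\prod_{V\in\pi}\sigma^\pm_{|V|},$$
where $\pi$ ranges over the noncrossing partitions of $[k]$ [HP00, Section 4.4]. Therefore
$$M_k^+-M_k^-=4\delta^3\sum_\pi\sum_{V\in\pi}\binom{|V|}3+O_k(\delta^4)>0.$$
The last claim follows from $\|\Sigma\|_\infty\le3/2$ and $\|G\|_\infty^2=(4+o(1))d$. ∎

### 8.3 Putting everything together

*Proof of Theorem 1.2 and the lower bound in Theorem 1.3.* Choose $c$ so that the difference in Proposition 8.3 is below $1/4$ for large $d$.

Under $\mathcal E_{\pm1}$ we have $S_k=\log d-\frac1{k-1}\log M_k^\pm+o(1)$ in probability. An estimate of $S_k$ to a small enough constant error $\epsilon_k$ therefore identifies the ensemble.

For the spectrum, consider the function
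$$x\mapsto d^2\sum_i\min(|x_i|,7/d)^3.$$
It is $147$-Lipschitz in $\ell_1$, and its value at $\alpha$ converges in probability to $M_3^\pm$. So an estimate of $\alpha$ to error $\epsilon_0=(M_3^+-M_3^-)/1000$ also identifies the ensemble.

In either case, an algorithm with success probability $2/3$ gives a test whose acceptance probabilities differ by at least $1/3-o(1)$. It must use more than $cd^2$ copies. ∎
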